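# Minimax sample complexity of remaining useful life prediction without degradation physics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run-to-failure tests are a major cost of building a remaining useful life (RUL) predictor. Existing sample size formulas apply only after a hypothesis class or a physical model has been chosen. This paper determines how many complete trajectories are needed to come within $\varepsilon$ of the best possible mean squared error when neither is available. Each unit follows a degradation curve stretched over its own lifetime and observed in Wiener noise. The degradation rate has Sobolev smoothness $s>0$, and the lifetime has an unknown bounded density. Estimating such a degradation rate takes of order $\varepsilon^{-1-1/(2s)}$ trajectories. First, we show that if all units share one curve, prediction takes only $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ trajectories, however small $s$ is. Exact knowledge of the physics removes only the logarithm. Second, if every unit draws its own curve from an arbitrary unknown law, independently of its lifetime, the sample complexity is $\varepsilon^{-1-1/(2s+1)+o(1)}$, so its exponent is always below two. Third, both gains disappear if the lifetime takes only two values or if the curve depends on the lifetime in an unknown way. The upper bounds rest on the cancellation of errors that occurs when a predictor averages over the unknown lifetime.

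## 1 Introduction

A remaining useful life (RUL) predictor is calibrated on complete degradation trajectories (CDTs), and each CDT costs one destroyed unit. The planner of a test campaign therefore needs to know *how many units must fail before the predictor is nearly as good as any predictor can be*.

Le and Nguyen [1] recently studied sample size in a model where each unit runs through a degradation curve at a speed set by its lifetime. Their bounds involve the pseudo-dimension $p$ of a chosen hypothesis class and compare the learner with the best member of that class. In their account, correct physics lowers $p$ and incorrect physics causes a permanent bias. The total error of a learner without physics is left open, because a small approximation error may require a large $p$.

Classical theory suggests a pessimistic answer. The optimal predictor depends on the degradation rate through a stochastic integral, and a rate of smoothness $s$ can only be estimated from $n$ trajectories with squared error of order $n^{-2s/(2s+1)}$ [2]. Knees and fast initial wear make $s$ small.

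We show that prediction is much easier than this. The lifetime of a unit in service is unknown, so a good predictor averages over many stretchings of the curve. After this averaging, the cost of an estimation error is set by its worst frequency band, and the errors in different bands no longer add up.

We consider three questions:

1. *Fundamental rates:* How many CDTs are needed to compete with all predictors?
2. *Value of physics:* How much can a physical model save, and can a wrong one be repaired?
3. *Fleet variability:* Which differences between units help, and which hurt?

Our contributions are the following:

1. The minimax rate $\log n/n$ for a common unknown curve, and $n^{-(2s+1)/(2s+2)+o(1)}$ for arbitrary unit-specific curves independent of the lifetime (Theorem 1).
2. A dimension-free stability inequality for Gaussian mixtures (Theorem 2), and an explicit predictor with a finite-sample guarantee for every lifetime law (Theorem 3).
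3. An entropy bound for fleets with random curves (Theorem 4).
4. Matching lower bounds, which also show that the assumptions on the fleet cannot be dropped (Theorem 5), and the dependence on the signal-to-noise ratio (SNR) and the lifetime density (Theorem 6).
5. The value of exact physics and the cost of repairing misspecified physics (Proposition 1).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states and proves the results, and Section 5 evaluates them for standard degradation classes. Section 6 gives guidelines and limitations, and Section 7 concludes.

## 2 Related Work

### 2.1 Degradation Models and Sample Size

Lu and Meeker [3] developed parametric degradation paths with random coefficients. Zhou, Serban and Gebraeel [4] estimate the mean and covariance nonparametrically and predict residual life by empirical Bayes. Our model and loss come from [1]. To our knowledge, no minimax rate against the Bayes predictor was available in this setting.

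### 2.2 Physics-Informed Learning

Doumèche [5] and Gogolashvili [6] obtain minimax rates for regression under an approximate differential equation. There the object to be learned is the regression function itself, and accurate physics can improve the exponent. In RUL prediction, the physical curve enters the regression function only through an average over lifetimes.

### 2.3 Shifted Curves and Functional Data

Stretching becomes translation in logarithmic time, so the closest statistical work concerns shifted curves. Dalalyan, Golubev and Tsybakov [7] estimate the shift of one unknown curve as the noise vanishes, and find a nonparametric second-order term. For many curves with unobserved shifts, Bontemps and Gadat [8] estimate the law of the data at Hellinger rate $n^{-s/(2s+2)}\log n$. They control a change of curve by its $L^2$ norm. In our problem the noise is fixed, the training shifts are observed, and a much weaker norm suffices.

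Delaigle and Meister [9] estimate the law of a random curve in Wiener noise. They obtain polynomial rates slower than $1/n$ under stretched-exponential decay of the covariance.

### 2.4 Gaussian Mixtures

We borrow the centring and moment expansion of Wu and Yang [10], which Doss et al. [11] developed with moment tensors for finite mixtures. Our curve estimator is block thresholding as in Cai [12]. One lower bound uses shift-invariant sums of phases, familiar from multi-reference alignment [13].

## 3 Problem Formulation

### 3.1 Degradation Model and CDT Data

The data are $n$ pairs $(X_i(\cdot),T_i)$ with
$$X_i(t)=D_i(t/T_i)+\sigma W_i(t),\qquad 0\le t\le T_i. \tag{1}$$
The pairs $(D_i,T_i)$ are i.i.d. and independent of the independent Wiener processes $W_i$. The noise level $\sigma$ is known, since quadratic variation reveals it. Each $D_i$ is absolutely continuous with $D_i(0)=0$. We require neither monotonicity nor a known failure level $D_i(1)$.

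We call $f=D'/\sigma$ the *shape* of a unit. The drift of $X/\sigma$ is $\mu(t)=T^{-1}f(t/T)$.

### 3.2 Standing Assumptions and Fleet Classes

**Assumption 1 (Bounded Lifetimes).** In suitable time units, $e^{-\ell}\le T\le1$. We write $\Pi$ for the law of $y=\log(1/T)\in[0,\ell]$.

**Assumption 2 (Sobolev Shapes).** For some $s>0$ and $\Gamma\ge1$, every shape has an extension to $\mathbb R$ with $\|f\|_{H^s(\mathbb R)}^2\le\Gamma$.

Thus $\Gamma$ is an SNR. The extension defines $\mu$ on all of $[0,1]$, although its values after $T$ are never observed. Fix $\kappa\ge1/\ell$. In both of the following classes, $\Pi$ is unknown and has a density bounded by $\kappa$.

- The class $\mathcal C$ (*common shape*): $f$ is unknown and nonrandom.
- The class $\mathcal I$ (*independent shapes*): $f$ has an arbitrary unknown law and is independent of $T$.

The map $Uv(u)=e^{-u/2}v(e^{-u})$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. With $g=Uf$,
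$$U\mu(u)=e^{y/2}g(u-y). \tag{2}$$
We refer to $u$ as logarithmic time, and write $\mathcal F$ for the Fourier transform with kernel $e^{-i\omega u}$.

### 3.3 Predictors and Loss Function

A predictor is any measurable rule $h_t\in[0,1]$ based on the record up to time $t$. As in [1], its risk is
$$\mathcal R(h)=\mathbb E\,\frac1T\int_0^T\bigl(h_t-(T-t)\bigr)^2dt.$$
Let $h^*$ minimize $\mathcal R$ over all predictors, and put $\mathcal E(h)=\mathcal R(h)-\mathcal R(h^*)$.

**Definition 1 (Sample Complexity).** For a class $\mathcal M$ of fleets, let $\mathcal E_n^*(\mathcal M)=\inf_{\hat h}\sup_{\mathcal M}\mathbb E\,\mathcal E(\hat h)$, where $\hat h$ is trained on $n$ CDTs. The sample complexity $n^*(\varepsilon)$ is the least $n$ with $\mathcal E_n^*\le\varepsilon$.

### 3.4 Likelihoods and the Bayes Predictor

Under $\mathbb P_0$, let $X/\sigma$ be a Wiener process, and write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P_0)$. For $a\in L^2[0,1]$ put
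$$\xi(a)=\sigma^{-1}\int a\,dX,\qquad \mathcal L_a=\exp\bigl(\xi(a)-\|a\|^2/2\bigr).$$
Since $\mathbb E_0\mathcal L_a\mathcal L_b=e^{\langle a,b\rangle}$, every finite signed measure $\nu$ on a bounded set of drifts satisfies
$$\Bigl\|\int\mathcal L_a\,d\nu\Bigr\|_2^2=\sum_{k\ge0}\frac1{k!}\Bigl\|\int a^{\otimes k}d\nu\Bigr\|^2. \tag{3}$$
The terms are the squared norms of the Wiener chaos components. If $\nu$ is a probability measure with mean drift $\bar a$, Jensen's inequality gives
$$\int\mathcal L_a\,d\nu\ge\exp\Bigl(\xi(\bar a)-\tfrac12\int\|a\|^2d\nu\Bigr). \tag{4}$$

For integrable $p,q\ge0$, let $d_H^2(p,q)=\mathbb E_0(\sqrt p-\sqrt q)^2$. This quantity is subadditive in $(p,q)$ and does not increase under conditional expectation. It is unchanged when the same function is subtracted from all drifts.

Fix $t$. Let $w_1=T^{-1}(T-t)1\{T>t\}$ and $w_0=T^{-1}(1-T+t)1\{T>t\}$. Put $p_i=\mathbb E[w_i\mathcal L_{\mu1_{[0,t]}}]$, where the expectation is over $(f,T)$. Bayes' formula gives
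$$h_t^*=\frac{p_1}{p_0+p_1},\qquad \mathcal E(h)=\int_0^1\mathcal E_t(h)\,dt,\qquad \mathcal E_t(h)=\mathbb E_0\bigl[(p_0+p_1)(h_t-h_t^*)^2\bigr].$$

**Lemma 1.** If $h_t=q_1/(q_0+q_1)$ with $q_i\ge0$ and $0/0=0$, then $\mathcal E_t(h)\le d_H^2(p_0,q_0)+d_H^2(p_1,q_1)$.

*Proof.* Let $v=(\sqrt{p_0},\sqrt{p_1})$ and $v'=(\sqrt{q_0},\sqrt{q_1})$ have polar angles $\vartheta$ and $\vartheta'$. Then
$$|v|\,|h^*_t-h_t|=|v|\,|\sin^2\vartheta-\sin^2\vartheta'|\le|v|\,|\sin(\vartheta-\vartheta')|\le|v-v'|.$$
Square and integrate. ∎

### 3.5 Complexity Measures and Standard Tools

Let $N(A,\epsilon)$ be the covering number of a set $A$ in a Hilbert space, and let $\mathsf w(A)$ be its Gaussian width. We use the following published results.

- **(T1)** $\log N(A,\epsilon)\le C\mathsf w(A)^2/\epsilon^2$. In dimension $K$, $\mathsf w(A)\le C\delta\sqrt K+C\int_\delta^\infty\sqrt{\log N(A,\epsilon)}\,d\epsilon$ for every $\delta>0$ (Sudakov and Dudley [14]).
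- **(T2)** If $\|z_1\|,\dots,\|z_N\|\le A$, the Euclidean unit ball has an $\epsilon$-net of log-size at most $CA^2\epsilon^{-2}\log(2N)$ in the seminorm $\max_i|\langle\cdot,z_i\rangle|$ (dual Sudakov [14]).
- **(T3)** A variable $Z$ in the $k$th Wiener chaos satisfies $\|Z\|_4\le3^{k/2}\|Z\|_2$ [15].
- **(T4)** On a fixed interval, the $L^2$ distance from $f$ to the polynomials of degree less than $K$ is at most $CK^{-s}\|f\|_{H^s}$. A polynomial $v$ of degree at most $K$ and unit $L^2$ norm satisfies $|v|\le CK$ and $|v'|\le CK^3$ [16].
- **(T5)** For an $\eta$-exp-concave loss, the progressive mixture of $N$ predictors has expected risk at most that of the best one plus $\log N/(\eta n)$ [17].
- **(T6)** Suppose laws indexed by $\theta\in\{0,1\}^m$ have $\chi^2$-divergence at most $C/n$ between neighbours. Then every estimator based on $n$ observations has $\mathbb E|\hat\theta-\theta|^2\ge cm$ for uniform $\theta$, where $c$ depends only on $C$ (Assouad [2]).

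## 4 Main Theoretical Results

### 4.1 Sample Complexity Without Physics

**Theorem 1 (Minimax Rates).** For fixed $s>0$, $\Gamma$, $\ell$ and $\kappa$, as $n\to\infty$,
$$\mathcal E_n^*(\mathcal C)=\Theta\Bigl(\frac{\log n}n\Bigr),\qquad \mathcal E_n^*(\mathcal I)=n^{-\frac{2s+1}{2s+2}+o(1)}.$$
Hence $n^*(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ for $\mathcal C$, and $n^*(\varepsilon)=\varepsilon^{-1-1/(2s+1)+o(1)}$ for $\mathcal I$.

*Proof.* For $\mathcal C$, combine Theorem 3, applied with smoothness $\min(s,1)$, and Theorem 5(i). For $\mathcal I$, combine Theorem 4 and Theorem 5(ii), and let $k\to\infty$. ∎

### 4.2 Stability of Gaussian Mixtures

The usual convexity argument bounds the distance between two mixtures by the trace of $\int(a-b)\otimes(a-b)\,d\nu$. For bounded drifts, its largest eigenvalue is enough.

**Theorem 2 (Operator Norm Stability).** Let $\nu$ be a finite measure, and let $a,b$ be measurable maps into a common ball of radius $R$ in $L^2[0,1]$. Put
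$$\Lambda=\sup\Bigl\{\Bigl\|\int\psi\,(a-b)\,d\nu\Bigr\|^2:\int\psi^2d\nu\le1\Bigr\}.$$
Then
$$d_H^2\Bigl(\int\mathcal L_a\,d\nu,\int\mathcal L_b\,d\nu\Bigr)\le(1+4R^2)e^{9R^2/2}\,\Lambda.$$

*Proof.* Both sides are homogeneous of degree one in $\nu$, so let $\nu$ be a probability measure. Subtract $\bar a$ from all drifts. Then $\|a\|,\|b\|\le2R$ and $\int\|a\|^2d\nu\le R^2$. By (4), the first mixture is at least $e^{-R^2/2}$. By (3),
$$d_H^2\le e^{R^2/2}\sum_{k\ge1}\frac1{k!}\Bigl\|\int(a^{\otimes k}-b^{\otimes k})\,d\nu\Bigr\|^2.$$

The difference $a^{\otimes k}-b^{\otimes k}$ telescopes into $k$ terms. Up to the order of factors, each is $(a-b)\otimes Y$ with $\|Y\|\le(2R)^{k-1}$. If $Y_\alpha$ are the coordinates of $Y$ in an orthonormal basis, then
$$\Bigl\|\int(a-b)\otimes Y\,d\nu\Bigr\|^2=\sum_\alpha\Bigl\|\int Y_\alpha(a-b)\,d\nu\Bigr\|^2\le\Lambda\int\|Y\|^2d\nu.$$
It remains to use $\sum_{k\ge1}k^2z^{k-1}/k!=(1+z)e^z$ with $z=4R^2$. ∎

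### 4.3 Fleets With a Common Shape

Let $0<s\le1$ and $n\ge4$. Put $n_1=\lfloor n/2\rfloor$, $L=\lceil3s^{-1}\log n\rceil$ and $\lambda=3\sqrt{L/n_1}$. Let $c_k\propto\cos(\pi ku/L)$, $k\ge0$, be the orthonormal cosine basis of $L^2[0,L]$. Group the indices into blocks $B_j=\{jL,\dots,jL+L-1\}$, $j\ge0$, and compute
$$Z_k=\frac1{n_1\sigma}\sum_{i\le n_1}\int_0^{T_i}(U^{-1}c_k)(t/T_i)\,dX_i(t).$$
Let $\hat g$ have coefficients $Z_k$ on the blocks with $j<e^L$ and $\|Z_{B_j}\|>2\lambda$, and zero coefficients elsewhere. Put $\hat f=U^{-1}\hat g$.

For a new unit, let $\hat{\mathcal L}_i(t)$ be the likelihood of its record on $[e^{-L},t]$ under the drift $T_i^{-1}\hat f(\cdot/T_i)$, equal to $1$ if $t<e^{-L}$. The predictor is
$$\hat h_t=\frac{\sum_{i>n_1,\,T_i>t}(T_i-t)\,T_i^{-1}\hat{\mathcal L}_i(t)}{\sum_{i>n_1,\,T_i>t}T_i^{-1}\hat{\mathcal L}_i(t)}. \tag{5}$$
It uses no knowledge of $\Gamma$ or $\Pi$. Its accuracy is governed by the concentration function $Q(r)=\sup_x\Pi([x,x+r])$.

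**Theorem 3 (Common Shape).** Let $f$ be nonrandom and let $\Pi$ be any law on $[0,\ell]$. For every $r\in(0,1]$,
$$\mathbb E\,\mathcal E(\hat h)\le C\Bigl(\Gamma^{1/(2s)}\,\frac{Q(r)}r\,\frac{\log n}n+\Gamma r^{2s}\Bigr),$$
where $C$ depends only on $s$ and $\ell$. On $\mathcal C$, letting $r\to0$ gives $C\kappa\Gamma^{1/(2s)}\log n/n$.

*Proof.* Put $M=\Gamma^{1/(2s)}$. Since $\mathcal E\le1$ and $Q(r)/r\ge1/(1+\ell)$, we may assume $ML\le n$. Then $\Gamma\le n^2$ and $\Gamma e^{-sL}\le1/n$.

*Step 1 (Smoothness in logarithmic time).* For $0<r\le1$, let $f_r$ be the part of $f$ with frequencies in $[-1/r,1/r]$. Then
$$\|f-f_r\|\le\sqrt\Gamma r^s,\qquad \sup|f_r|\le\|f_r\|+\|f_r'\|\le2\sqrt\Gamma r^{s-1}.$$
Also $(Uf_r)'=-U(f_r/2+\tau f_r')$, where $\tau$ is the argument of $f_r$. So on $[0,\infty)$, the function $g$ is within $\sqrt\Gamma r^s$ of a function whose derivative has norm at most $2\sqrt\Gamma r^{s-1}$. Writing $g_{B_j}$ for the blocks of cosine coefficients of $g$, we obtain
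$$\|g(\cdot+r)-g\|^2_{L^2(0,\infty)}+\sum_{j\ge1/r}\|g_{B_j}\|^2\le C\Gamma r^{2s},\qquad \int_v^\infty g^2\le C\Gamma e^{-sv}\quad(v\ge0). \tag{6}$$
The last bound follows from the estimate on $\sup|f_r|$ with $r=e^{-v/2}$.

*Step 2 (Error in each block).* Given the lifetimes, the variables $Z_k-g_k$ are independent centred normals with variance at most $1/n_1$. By Gaussian concentration, a given block has noise norm above $\lambda$ with probability at most $e^{-2L}$. Outside an event of probability $2/n$, no block with $j<e^L$ does. That event contributes at most $2/n$ to the risk. We now fix the first $n_1$ CDTs outside it.

A retained block has error at most $\lambda$ and true norm above $\lambda$. A discarded block with $j<e^L$ has true norm at most $3\lambda$. The remaining blocks are controlled by (6). Hence $\Delta=\hat g-g$ on $[0,L]$ satisfies
$$\|\Delta_{B_j}\|^2\le\min\bigl(\|g_{B_j}\|^2,\,CL/n\bigr)\quad\text{for all }j. \tag{7}$$
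Splitting the sum at $j=M$ gives $\|\Delta\|^2\le CML/n+C\Gamma M^{-2s}\le C$.

*Step 3 (Cells).* Fix $t$ and $i\in\{0,1\}$, and let $\nu=w_i\Pi\le e^\ell\Pi$. With $u_t=\log(1/t)$, the true and fitted drifts in logarithmic time are
$$a_y(u)=e^{y/2}g(u-y)1\{u\ge u_t\},\qquad b_y(u)=e^{y/2}\hat g(u-y)1\{u_t\le u\le L\},$$
and $y<u_t$ holds $\nu$-almost everywhere. Divide $[0,\ell]$ into $\lceil\ell M\rceil$ cells $I$ of length at most $1/M$. By (6) and $\|\Delta\|\le C$, the drifts $a_y,b_y$ of one cell lie in a ball of radius $C$. Theorem 2 and subadditivity give
$$d_H^2\Bigl(p_i,\int\mathcal L_{b_y}d\nu\Bigr)\le C\sum_I\Lambda_I.$$

*Step 4 (Averaging over lifetimes).* Let $\int_I\psi^2d\nu\le1$, and put $\mathsf m(dy)=\psi(y)e^{y/2}1_I(y)\,\nu(dy)$. Extend $\Delta$ evenly with period $2L$. On $[u_t,L]$, the function $\int_I\psi(b_y-a_y)d\nu$ equals $\mathsf m*\Delta$. Its part on $u>L$ has squared norm at most $C\nu(I)/n$, by (6). Parseval's identity gives
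$$\|\mathsf m*\Delta\|^2_{L^2[-L,L]}=2\sum_k|\mathcal F\mathsf m(\pi k/L)|^2\Delta_k^2.$$

For blocks with $j\ge1/r$ we use $|\mathcal F\mathsf m|^2\le C\nu(I)$. For the others, the Sobolev inequality on intervals of length $\pi$ gives
$$\sum_{j<1/r}\ \sup_{[\pi j,\pi(j+1)]}|\mathcal F\mathsf m|^2\le C\int_0^{2\pi/r}\bigl(|\mathcal F\mathsf m|^2+|(\mathcal F\mathsf m)'|^2\bigr)d\omega.$$
The transform of $(2/r)1_{[0,r/2]}$ has modulus at least $2/\pi$ on this range. By Plancherel and Cauchy–Schwarz,
$$\int_0^{2\pi/r}|\mathcal F\mathsf m|^2\le\frac C{r^2}\int\mathsf m([u-\tfrac r2,u])^2du\le\frac{CQ(r)}{r^2}\int\!\!\int_{I\cap[u-r/2,u]}\psi^2d\nu\,du\le\frac{CQ(r)}r.$$
The derivative is handled in the same way, with $y\,\mathsf m(dy)$ in place of $\mathsf m$. Therefore
$$\Lambda_I\le C\,\frac{Q(r)}r\,\sup_j\|\Delta_{B_j}\|^2+C\nu(I)\Bigl(\sum_{j\ge1/r}\|\Delta_{B_j}\|^2+\frac1n\Bigr). \tag{8}$$
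By (6) and (7), the sum over cells is within the claimed bound.

*Step 5 (Unknown lifetime law).* The predictor (5) replaces $q_I=\int_I\mathcal L_{b_y}d\nu$ by an unbiased empirical average $\hat q_I$ with variance at most $Cn^{-1}\int_I\mathcal L_{b_y}^2d\nu$. Centre the drifts of the cell at their mean. Then $q_I\ge c\nu(I)$ by (4), and $\mathbb E_0\mathcal L_{b_y}^2\le C$. Thus
$$\mathbb E\,d_H^2(q_I,\hat q_I)\le\mathbb E_0[\operatorname{Var}(\hat q_I)/q_I]\le C/n.$$
All cells together contribute $CM/n$. The triangle inequality and Lemma 1 complete the proof. ∎

**Remark 1.** The proof uses only that the total error $\|\Delta\|$ is bounded. The rate comes from the error in a single block, which is of order $\log n/n$ whatever the smoothness.

### 4.4 Fleets With Unit-Specific Shapes

In $\mathcal I$ the unknown is a probability law on an infinite-dimensional ball, and each shape is seen once, in noise. Averaging over lifetimes still gains half a derivative: the rate below is the classical one with $s$ replaced by $s+\frac12$. Constants in this subsection may depend on $s,\Gamma,\ell,\kappa$.

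**Theorem 4 (Independent Shapes).** Let $\mathcal P$ consist of the functions $\mathbb E[w(T)\mathcal L_\mu]$, for all fleets in $\mathcal I$ and all measurable $0\le w\le e^\ell$. As $\epsilon\to0$, the set $\mathcal P$ has an $\epsilon$-net for $d_H$ of log-size at most $\epsilon^{-2/(2s+1)-o(1)}$. Consequently,
$$\mathcal E_n^*(\mathcal I)\le n^{-(2s+1)/(2s+2)+o(1)}.$$

*Proof.* *Step 1 (Reduction to a Hilbert norm).* For $p\in\mathcal P$ with mass $m_p=\mathbb E_0p$, put $\bar p=p/\sqrt{m_p}$, with $\bar0=0$. Then $\bar p=\mathbb E[\psi(T)\mathcal L_\mu]$ with $\mathbb E\psi^2\le e^\ell$, and $\|\bar p\|_2\le C\sqrt{m_p}$.

Suppose $\|\bar p-\bar q\|_2\le\eta$ and $m_p\ge m_q$. Taking means gives $\sqrt{m_p}-\sqrt{m_q}\le\eta$, so $\|p-q\|_2\le C\sqrt{m_p}\,\eta$. By (4), $p\ge cm_pe^{-z}$ outside an event of probability $e^{-cz^2}$, for any $z>0$. Hence $d_H^2(p,q)\le Ce^z\eta^2+Ce^{-cz^2/2}$. Choosing $z=(\log(1/\eta))^{2/3}$ gives $d_H(p,q)\le\eta^{1-o(1)}$.

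It therefore suffices to cover the functions $\bar p$ in $L^2(\mathbb P_0)$. By (3), we may identify each with its sequence of moment tensors.

*Step 2 (Polynomial decomposition).* By (T4), $f=\sum_{j\ge1}f_j$ on $[0,e^\ell]$, where $f_j$ is a polynomial of degree less than $2^j$ and $\|f_j\|\le C2^{-sj}$. Put $x=1/T$, so that $\mu=xf(x\,\cdot)$. Then $\bar p$ is a constant plus the sum, over $k\ge1$ and $\mathbf j=(j_1,\dots,j_k)$, of
$$\bar p_{\mathbf j}=(k!)^{-1/2}\,\mathbb E\Bigl[\psi\,x^k\bigotimes_{i=1}^kf_{j_i}(x\,\cdot)\Bigr].$$
Let $d=|\mathbf j|=\sum_ij_i$ and $K=2^d$. Stretching preserves degrees, so $\bar p_{\mathbf j}$ lies in a fixed space of dimension $K$.

Let $\mathcal A_{\mathbf j}$ be the set of tensors
$$A(v_0,\dots,v_k)=\int_1^{e^\ell}v_0(x)\bigotimes_{i=1}^kv_i(x\,\cdot)\,dx.$$
Here $v_0$ is a polynomial of degree at most $K$ in the unit ball of $L^2[1,e^\ell]$. For $i\ge1$, $v_i$ is a polynomial of degree less than $2^{j_i}$ in the unit ball of $L^2[0,e^\ell]$.

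Condition on $f$. By independence, $x$ still has density at most $\kappa$, and the product of this density with $\psi x^k$ has $L^2$ norm at most $C^k$. We may project that product onto the polynomials of degree at most $K$, because the tensor product is such a polynomial in $x$. Averaging over $f$ gives
$$\bar p_{\mathbf j}\in C^k(k!)^{-1/2}\,2^{-sd}\ \overline{\operatorname{conv}}\,\mathcal A_{\mathbf j}. \tag{9}$$

*Step 3 (Gaussian width).* We claim that $\mathsf w(\mathcal A_{\mathbf j})\le Cd^4$, although the dimension is $2^d$. In logarithmic time, $A$ is the restriction to $[0,\infty)^k$ of
$$\int g_0(y)\prod_{i=1}^kg_i(u_i-y)\,dy,\qquad g_0(y)=v_0(e^y)e^{(1-k/2)y}1_{[0,\ell]}(y),\quad g_i=U(v_i1_{[0,e^\ell]}).$$
All the $g_i$ have norm at most one. The Fourier transform of this integral is $\mathcal Fg_0(\omega_1+\dots+\omega_k)\prod_{i\ge1}\mathcal Fg_i(\omega_i)$. By Plancherel, for every $i=0,\dots,k$,
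$$\|A\|\le\sup|\mathcal Fg_i|\prod_{l\ne i}\|g_l\|. \tag{10}$$
In particular $\|A\|\le\sqrt\ell$. Since $A$ is multilinear, (10) lets us cover $\mathcal A_{\mathbf j}$ by covering each unit ball in the seminorm $\sup|\mathcal Fg_i|$.

By (T4), $g_i$ is supported in $[-\ell,\infty)$, satisfies $|g_i(u)|\le CKe^{-u/2}$, and has total variation at most $CK^3$. Splitting at $u=2\log K$ gives $\int|g_i|\le C\sqrt d$. Moreover, $\mathcal Fg_i$ is $CK$-Lipschitz and is bounded by $CK^3/|\omega|$.

Up to an error $C/K$, the seminorm is therefore a maximum over a grid of mesh $K^{-2}$ in $[-K^4,K^4]$. Each grid value is a linear functional of $v_i$ of norm at most $C\sqrt d$. By (T2), each unit ball has an $(\epsilon+C/K)$-net of log-size $Cd^2\epsilon^{-2}$. Hence
$$\log N(\mathcal A_{\mathbf j},\epsilon)\le Ck^3d^2\epsilon^{-2}\qquad\text{for }\epsilon\ge Ck/K.$$
Dudley's bound with $\delta=Ck/K$ proves the claim, since $k\le d$.

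*Step 4 (Summation).* There are $\binom{d-1}{k-1}\le d^k/k!$ indices of length $k$ and sum $d$, and
$$\sum_k(Cd)^k(k!)^{-3/2}\le\exp(C'd^{2/3}).$$
So the series $\sum\bar p_{\mathbf j}$ converges absolutely and uniformly. Gaussian width is subadditive and is unchanged by taking convex hulls. By (9), the tails $\sum_{|\mathbf j|>J}\bar p_{\mathbf j}$ form a set of width at most $2^{-sJ+o(J)}$.

The remaining part, with $|\mathbf j|\le J$, is bounded and consists of symmetric tensors. It therefore lies in the span of the symmetrized spaces indexed by nondecreasing $\mathbf j$. An integer $d$ has $e^{O(\sqrt d)}$ partitions, so this span has dimension $2^{J+o(J)}$.

Apply the volume bound to the latter part and Sudakov's bound to the tails. The functions $\bar p$ then have an $\eta$-net of log-size at most
$$2^{o(J)}\bigl(2^J\log(C/\eta)+2^{-2sJ}\eta^{-2}\bigr).$$
Taking $2^J\asymp\eta^{-2/(2s+1)}$ proves the entropy bound.

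*Step 5 (Prediction).* Take an $\epsilon$-net $\mathcal N\subset\mathcal P$, and condition its members on the record up to time $t$. The true $p_0,p_1$ are such conditional expectations of members of $\mathcal P$. By Lemma 1, one of the $|\mathcal N|^2$ resulting ratios has $\mathcal E_t\le2\epsilon^2$.

The loss $T^{-1}1\{T>t\}(h_t-T+t)^2$ is $(e^{-\ell}/2)$-exp-concave. Applying (T5) at each $t$ and integrating gives excess risk at most $2\epsilon^2+C\log|\mathcal N|/n$. Choose $\epsilon^2=n^{-(2s+1)/(2s+2)}$. ∎

**Remark 2.** The proofs of Theorems 3 and 4 apply to any target that is a $[0,1]$-valued function of $(t,T)$, after changing $w_0$ and $w_1$. Examples are the capped RUL and the indicator of failure within a given horizon.

### 4.5 Minimax Lower Bounds

**Theorem 5 (Lower Bounds).** Let $\Pi$ be any law on $[0,\ell]$ other than a point mass, and let it be known to the learner. For large $n$, the minimax excess risk is at least:

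(i) $c\log n/n$ over common shapes;

(ii) $c_k\,n^{-1+(k-1)/(2sk+2k-2)}$ over independent shapes, for every integer $k\ge3$;

(iii) $cn^{-2s/(2s+1)}$ if the shape may depend on the lifetime, and also over common shapes if $\Pi$ has two-point support.

All three bounds hold for nondecreasing degradation curves.

*Proof.* *Step 1 (Reduction).* Put $t_0=e^{-\ell}/2$ and $u_0=\log(1/t_0)$. We construct fleets indexed by $\theta\in\{0,1\}^m$ whose drifts are supported in $[0,t_0]$ and have norm at most $\rho\le n^{-c}$. Let $\mathbb E'$ denote expectation over the fleet after reweighting by $T^{-1}/\mathbb ET^{-1}$. Define
$$\bar T=\mathbb E'T,\qquad P_\theta=\mathbb E'\mathcal L_\mu,\qquad N_\theta=\mathbb E'[(T-\bar T)\mathcal L_\mu],\qquad\eta_\theta=N_\theta/P_\theta.$$

For $t\in[t_0,\frac32t_0]$, we have $h_t^*=\bar T-t+\eta_\theta$ and $p_0+p_1\ge P_\theta$. By (4), $P_\theta\ge\frac12$ outside an event of probability $e^{-c/\rho^2}$, and each moment of $1/P_\theta$ is bounded. Also $\|\mathcal L_\mu-1\|_q\le C_q\rho$. Thus, for every finite $q$,
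$$\mathcal E_t(h)\ge\tfrac12\|h_t-h_t^*\|_2^2-o(1/n),\qquad\|1/P_\theta-1\|_q+\|N_\theta\|_q\le C_q\rho. \tag{11}$$

We shall verify two conditions.

- **(A)** The laws of one CDT under neighbouring $\theta$ have $\chi^2$-divergence at most $C/n$.
- **(B)** There are orthonormal $\Phi_\alpha\in L^2(\mathbb P_0)$ and numbers $\delta_\alpha$ with $\delta_\alpha^2\ge c/n$ such that $\sum_\alpha(\langle\eta_\theta-\eta_0,\Phi_\alpha\rangle-\delta_\alpha\theta_\alpha)^2=o(m/n)$, uniformly in $\theta$.

Given these, put $\hat\theta_\alpha=\langle\hat h_t-\bar T+t-\eta_0,\Phi_\alpha\rangle/\delta_\alpha$. Bessel's inequality gives $cn^{-1}|\hat\theta-\theta|^2\le2\|\hat h_t-h_t^*\|_2^2+o(m/n)$. By (T6), (11) and integration over $t$, the minimax excess risk is at least $cm/n$.

*Step 2 (Parts (i) and (iii)).* Suppose $\mu=n^{-1/2}\sum_\alpha\theta_\alpha\mu_{\alpha,T}$, where for each $T$ the functions $\mu_{\alpha,T}$ have bounded norms and disjoint supports. Then (A) holds and $\rho^2=O(m/n)$. By (3) and (11), in $L^2(\mathbb P_0)$,
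$$\eta_\theta=n^{-1/2}\sum_\alpha\theta_\alpha\xi(z_\alpha)+O(\rho^2),\qquad z_\alpha=\mathbb E'[(T-\bar T)\mu_{\alpha,T}]. \tag{12}$$
So (B) holds if the $z_\alpha$ have disjoint supports and norms bounded below.

For (i), let $\phi\ge0$ be a smooth bump in $(0,1)$ of unit norm, and take
$$g(u)=n^{-1/2}\sum_{\alpha=1}^m\theta_\alpha\,\phi\bigl(u-u_0-(\ell+1)\alpha\bigr).$$
Then $\|f\|_{H^s}\le Cn^{-1/2}e^{Cm}$, which allows $m=\lfloor c\log n\rfloor$. By (2), the $Uz_\alpha$ are disjoint translates of the convolution of $\phi$ with a nonzero compactly supported measure. That convolution is nonzero, because both Fourier transforms are entire.

For (iii), let $\phi_1,\dots,\phi_m$ be disjoint rescaled copies of $\phi$, of unit norm and width of order $1/m$, in a fixed interval $I\subset(0,t_0)$. Put $v_\theta=n^{-1/2}\sum\theta_\alpha\phi_\alpha$. Then $\|v_\theta\|_{H^s}^2\le Cm^{2s+1}/n$, which allows $m=\lfloor cn^{1/(2s+1)}\rfloor$.

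The lifetime-dependent shape $f(\tau)=T^2v_\theta(T\tau)$ gives $z_\alpha=\operatorname{Var}'(T)\phi_\alpha$, as required. For two-point $\Pi$, take $f=v_\theta$ and choose $I$ so short that its two dilates $TI$ are disjoint.

*Step 3 (Construction for part (ii)).* We hide each bit in a sum of $k$ phases that is unaffected by stretching. Choose a smooth window $V\ge0$, compactly supported in $(u_0,\infty)$, that equals $1$ on some interval $[u_1-\ell,u_1+1]$ and makes $\sum_{l\in\mathbb Z}V(u+l)^2$ constant. Matching sine and cosine tapers on two integer unit intervals give such a window. Distinct integer frequencies are then orthogonal for the weight $V^2$.

Put $F=\lceil n^{1/(2sk+2k-2)}\rceil$, $a=cF^{-s}$ and $m=F^{k-1}$, so that $a^{2k}/m^2\asymp1/n$. Let $\alpha=(j_1,\dots,j_{k-1})$ range over the integer vectors with $iF<j_i\le(i+1)F$, and put $j_k=j_1+\dots+j_{k-1}$. Different $\alpha$ give different sets of $k$ distinct frequencies.

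Each unit draws $\alpha$ uniformly. It then draws phases $\varphi_1,\dots,\varphi_k$ with density $1+\theta_\alpha\cos S$ relative to the uniform law $d\varphi$, where $S=\varphi_1+\dots+\varphi_{k-1}-\varphi_k$. Its shape is given by
$$g(u)=aV(u)\sum_{i=1}^k\bigl(1+\cos(2\pi j_iu+\varphi_i)\bigr).$$
Then $\|f\|_{H^s}\le CaF^s\le\sqrt\Gamma$ for small $c$, and $\rho=Ca$.

*Step 4 (Verification for part (ii)).* Given $T$, the density of the record depends on $\theta$ only through the additive term
$$m^{-1}\sum_\alpha\theta_\alpha G_{T,\alpha},\qquad G_{T,\alpha}=\int\cos S\;\mathcal L_\mu\,d\varphi.$$
The chaos components of $G_{T,\alpha}$ of order $l<k$ vanish, because every term of $\mu^{\otimes l}$ omits a phase. Those of order $l\ge k$ have norm at most $\rho^l/\sqrt{l!}$.

The same holds after subtracting the mean drift given $T$, which does not depend on $\theta$. After this subtraction, (4) bounds the densities below by a constant. So neighbours have $\chi^2$-divergence at most $Ca^{2k}/m^2$, which proves (A).

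Now fix $T$, and let $\mu,\mu'$ have indices $\alpha\ne\alpha'$. The product $\langle\mu,\mu'\rangle$ does not involve the phase of a frequency that occurs only in $\alpha$. Hence $G_{T,\alpha}$ and $G_{T,\alpha'}$ are orthogonal in every chaos. By (T3) and averaging over $T$,
$$\|N_\theta-N_0\|_4+\|P_\theta-P_0\|_4\le Ca^k/\sqrt m\le C\sqrt{m/n}.$$
The identity $\eta_\theta-\eta_0=[N_\theta-N_0-\eta_0(P_\theta-P_0)]/P_\theta$ and (11) give
$$\|\eta_\theta-\eta_0-(N_\theta-N_0)\|_2^2\le C\rho^2m/n.$$

Define $e_j$ by $Ue_j(u)=\sqrt2\cos(2\pi ju)1_{[u_1,u_1+1]}(u)$, and put $\Phi_\alpha=\prod_{i=1}^k\xi(e_{j_i})$. These variables are orthonormal, and $\langle\mathcal L_\mu,\Phi_\alpha\rangle=\prod_i\langle\mu,e_{j_i}\rangle$. This product vanishes unless $\mu$ has index $\alpha$. In that case it equals
$$(2T)^{-k/2}a^k\prod_i\cos(\varphi_i-2\pi j_iy).$$
The substitution $\varphi_i\mapsto\varphi_i+2\pi j_iy$ leaves $S$ unchanged, and $\int\cos S\prod_i\cos\varphi_i\,d\varphi=2^{-k}$. Therefore
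$$\langle N_\theta-N_0,\Phi_\alpha\rangle=\theta_\alpha\,2^{-3k/2}\,\frac{a^k}m\operatorname{Cov}'(T,T^{-k/2}).$$
The covariance is strictly negative, which proves (B). ∎

**Remark 3.** The normalization $D(1)=1$ of [1] can be imposed when $\sigma^2\Gamma$ exceeds a constant. Replace $f$ by $f+(\sigma^{-1}-\int f)\zeta$, where $\zeta$ is a smooth probability density supported in $(\frac34,1)$. Nothing changes before time $\frac32t_0$, and the proofs of (A) are unaffected.

### 4.6 Signal Strength and Fleet Variability

The factor $\kappa\Gamma^{1/(2s)}$ in Theorem 3 is also nearly optimal.

**Theorem 6 (Effective Dimension).** Let $0<s\le1$. There are $c,C,\Gamma_0>0$, depending only on $s$ and $\ell$, such that for $\Gamma\ge\Gamma_0$, $\kappa\ge2e^\ell/\ell$ and $n\ge n_0(s,\ell,\Gamma,\kappa)$,
$$\frac c{(\log\Gamma)^{(3s+1)/(2s)}}\le\frac{n\,\mathcal E_n^*(\mathcal C)}{\kappa\,\Gamma^{1/(2s)}\log n}\le C.$$

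*Proof.* The upper bound is Theorem 3. The lower bound is proved in Appendix A. ∎

**Remark 4.** The role of the pseudo-dimension in [1] is thus played by $\kappa\Gamma^{1/(2s)}\log n$, which involves no choice of architecture. The factor $\Gamma^{1/(2s)}$ is the number of cells in the proof of Theorem 3, and measures how many lifetimes one record can tell apart.

### 4.7 Exact and Misspecified Physics

A physical model may also describe how shape varies with lifetime. Suppose $f_i=f+G_i$, where the $G_i$ are bounded in $L^2$ and the model supplies the conditional law of $G_i$ given $T_i$. The common term $f$ is the error of the model. Let $\Pi$ be unknown, with density at most $\kappa$ for some $\kappa>1/\ell$.

**Proposition 1 (Value of Physics).**

(i) If $f$ is known, the minimax excess risk is $\Theta(1/n)$.

(ii) If $f$ is unknown and satisfies Assumption 2, it is $O(\log n/n)$.

*Proof.* All drifts are bounded, so we use a single cell with latent variable $(y,G)$.

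(i) Step 5 of Theorem 3 gives the upper bound, since averaging the likelihood over $G$ only reduces the variance. For the lower bound, take $\Pi$ uniform and tilt it by $e^{\delta T}$. The derivative of $h_t^*$ in $\delta$ is the variance of $T$ under the posterior weighted by $1/T$. For $0\le\delta\le1$, this is at least $e^{-1}$ times its positive value at $\delta=0$. The fleets with $\delta=0$ and $\delta=n^{-1/2}$ thus have Bayes predictors at squared distance at least $c/n$, for comparable weights $p_0+p_1$. Their $\chi^2$-divergence is $O(1/n)$, so (T6) applies with $m=1$.

(ii) Before thresholding, subtract the coefficients of $\mathbb E[G_i\mid T_i]$ from those of unit $i$. The statistics $Z_k$ then estimate the shape $f+\bar G$, where $\bar G$ is bounded, independent of the noise given the lifetimes, and satisfies $\mathbb E\|\bar G\|^2\le C/n$. Step 2 of Theorem 3 gives $\|\Delta\|\le C$ and $\sup_j\|\Delta_{B_j}\|^2\le CL/n+2\|\bar G\|^2$.

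Add the drift of $G$ to both $a_y$ and $b_y$. Their difference is unchanged, so (8) still holds. Let $r\to0$, and conclude as in Step 5. ∎

## 5 Application to Standard Degradation Classes

A power law $D(\tau)=\tau^\beta$ satisfies Assumption 2 for $s<\beta-\frac12$. A stretched exponential with exponent $b>\frac12$ satisfies it for $s<b-\frac12$. A knee, meaning a jump in an otherwise smooth rate, allows $s<\frac12$.

Table 1 gives the exponent $\gamma$ in $n^*=\varepsilon^{-\gamma+o(1)}$ for Sobolev balls containing these curves, as $s$ approaches its limit. The values of $b$ and $\beta$ are those adopted in [1]. The entries are evaluations of the theorems and involve no experiments.

**Table 1.** Sample Complexity Exponents Without Physics

| Example | Limiting $s$ | Estimating a common shape | Prediction, independent shapes | Prediction, common shape |
|---|---|---|---|---|
| Battery ($b=0.7$) | 0.2 | 3.50 | 1.71 | 1 |
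| Knee | 0.5 | 2.00 | 1.50 | 1 |
| Turbofan ($\beta=1.1$) | 0.6 | 1.83 | 1.45 | 1 |

## 6 Discussion

### 6.1 Practical Guidelines

*Guideline 1 (Plan for prediction).* A campaign sized to estimate the degradation rate can be polynomially larger than prediction requires. The gap is greatest for rough curves.

*Guideline 2 (Model how units differ).* Knowing a common curve improves the rate by only a logarithm. Knowing how shape varies between units, and especially how it varies with lifetime, improves the exponent (Theorem 5 and Proposition 1).

*Guideline 3 (Correct a doubtful model).* A nonparametric correction removes any common Sobolev discrepancy at a logarithmic cost in the rate. The misspecification bias discussed in [1] is therefore avoidable for such errors.

### 6.2 Limitations and Extensions

We assume one continuously observed sensor, Wiener noise and uncensored training data. The constants are not optimized, so the results do not give numerical sample sizes for very small fleets. Physics can still reduce the constant substantially.

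The predictor (5) uses polynomially many coefficients for fixed $s$, whereas the predictor of Theorem 4 is not computationally efficient. For independent shapes, the subpolynomial factor and the dependence on the SNR remain open.

## 7 Conclusion

In the time-scaled degradation model, RUL prediction needs far fewer failures than estimation of the degradation rate. With a common shape, the minimax excess risk is of order $\log n/n$ at every positive smoothness. With arbitrary shapes independent of lifetime, it is $n^{-(2s+1)/(2s+2)+o(1)}$. Both rates come from averaging over a continuous spread of lifetimes. Censored trajectories, discretely sampled sensors and efficient algorithms for random shapes are the natural next problems.

## Appendix A. Proof of the Lower Bound in Theorem 6

We add a known signal that locates the lifetime finely but leaves a coarse ambiguity. Many weak bumps then each help to resolve that ambiguity. Constants depend only on $s$ and $\ell$, and the notation is that of Theorem 5.

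*Step 1 (Construction).* Let $B$ be the least even integer above $C_1\sqrt{\log\Gamma}$, and put
$$m=\lfloor c\,\Gamma^{1/(2s)}B^{-1-1/s}\rfloor,\qquad P=\ell/B,\qquad d=P/m,\qquad\delta=\frac{e^\ell d}{\kappa\ell}\le\frac d2.$$
For large $\Gamma_0$ we have $m\ge1$. Let the reweighted law of $y$ be uniform on the intervals $I_i=[id,id+\delta]$, $0\le i<mB$. Its density is $\kappa e^{-\ell}$, so $\Pi$ has density at most $\kappa$.

With $\phi_{[v]}=v^{-1/2}\phi(\cdot/v)$, define
$$g_0(u)=c_1\sqrt B\sum_{b=0}^B\sin(\pi b/B)\,\phi_{[d/2]}(u-u_0-bP).$$
The corresponding shape has $H^s$ norm at most $CBd^{-s}\le\sqrt\Gamma/2$, for small $c$.

Add to $g_0$ the sum $n^{-1/2}\sum_\alpha\theta_\alpha\phi_{[\delta]}(u-u_\alpha)$. Here the disjoint bumps fill an interval of length $\frac14\log n$ starting at $u_0+2\ell$. There are at least $c\delta^{-1}\log n$ bumps, and their contribution to the Sobolev norm tends to zero.

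Let $Y$ be the increments of the record in the window $u\le u_0+2\ell$. This window contains every shift of $g_0$ and no shift of a weak bump.

*Step 2 (What $Y$ reveals).* The known drifts at $y$ and $y+P$ differ in norm by at most $Cc_1$. For small $c_1$, the laws of $Y$ given $y\in I_i$ and given $y\in I_{i+m}$ are thus within $\frac14$ in total variation.

If $i\equiv r\pmod m$, the known drift is supported in
$$A_r=u_0+\bigcup_{0\le b<2B}[bP+rd,\;bP+(r+1)d].$$
Its inner product with the normalized indicator of $A_r$ is at least $cc_1B$. The sets $A_r$ are essentially disjoint. Choosing the largest of the $m$ corresponding statistics therefore recovers $r$ with error probability at most $me^{-cc_1^2B^2}$. For large $C_1$ this is at most $\frac18$.

Let $\pi_i$ be the posterior mass of $I_i$ given $Y$. Pair $i$ with $i+m$ whenever $\lfloor i/m\rfloor$ is even. The total variation bound gives $\mathbb E'\sum_{\rm pairs}\min(\pi_i,\pi_{i+m})\ge\frac38$. Pairs outside the decoded residue contribute at most $\frac18$, and $B/2$ pairs remain. By Cauchy–Schwarz,
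$$\mathbb E'\sum_{\rm pairs}\min(\pi_i,\pi_{i+m})^2\ge\frac1{8B}. \tag{13}$$

*Step 3 (Sensitivity to the weak bumps).* The estimates (11) and (12) are uniform in the law of $T$. They therefore hold conditionally on $Y$, with $z_\alpha$ computed under the posterior. Different intervals $I_i$ contribute to $Uz_\alpha$ on disjoint sets of length $2\delta$.

In each pair, at least one interval has all its lifetimes at distance at least $cP$ from the posterior mean. Its contribution has constant sign and integral at least $cP\pi_i\sqrt\delta$ in absolute value. Its squared norm is thus at least $cP^2\pi_i^2$. By (13), $\mathbb E'\|z_\alpha\|^2\ge cB^{-3}$.

Draw $\theta$ uniformly. The training data observe each $\theta_\alpha$ in independent Gaussian noise of variance at least $e^{-\ell}$. So the bits are independent under their posterior, with expected variances bounded below. By (11), (12) and integration over $t\in[t_0,\frac32t_0]$, every learner has average excess risk at least
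$$\frac cn\sum_\alpha\mathbb E'\|z_\alpha\|^2-o(1/n)\ge\frac{c\log n}{n\,\delta B^3}\ge c\,\kappa\,\Gamma^{1/(2s)}B^{-3-1/s}\,\frac{\log n}n.$$
Since $B\asymp\sqrt{\log\Gamma}$, this is the claim. ∎

## References

[1] H. H. Le and K.-A. Nguyen, "Generalization bounds and sample complexity for remaining useful life prediction from complete degradation trajectories," arXiv:2607.23454, 2026.

[2] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[3] C. J. Lu and W. Q. Meeker, "Using degradation measures to estimate a time-to-failure distribution," *Technometrics*, vol. 35, pp. 161–174, 1993.

[4] R. R. Zhou, N. Serban, and N. Gebraeel, "Degradation modeling applied to residual lifetime prediction using functional data analysis," *Ann. Appl. Stat.*, vol. 5, pp. 1586–1610, 2011.

[5] N. Doumèche, "Minimax rates for imperfect physics-informed regression," arXiv:2610.29532, 2026.

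[6] D. Gogolashvili, "When does physical information help learning? Minimax rates for regression under an approximate physical law," arXiv:2612.37278, 2026.

[7] A. S. Dalalyan, G. K. Golubev, and A. B. Tsybakov, "Penalized maximum likelihood and semiparametric second-order efficiency," *Ann. Statist.*, vol. 34, pp. 169–201, 2006.

[8] D. Bontemps and S. Gadat, "Bayesian methods in the Shape Invariant Model (I): Posterior contraction rates on probability measures," arXiv:1302.2043, 2013.

[9] A. Delaigle and A. Meister, "Nonparametric density estimation for intentionally corrupted functional data," arXiv:1912.07879, 2019.

[10] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, pp. 1981–2007, 2020.

[11] N. Doss, Y. Wu, P. Yang, and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, pp. 62–95, 2023.

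[12] T. T. Cai, "Adaptive wavelet estimation: A block thresholding and oracle inequality approach," *Ann. Statist.*, vol. 27, pp. 898–924, 1999.

[13] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, pp. 25–75, 2019.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] A. Juditsky, P. Rigollet, and A. B. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, vol. 36, pp. 2183–2206, 2008.
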